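# FWLP Can Converge at Rate $k^{-1/(m-1)}$ Without Meeting a Tie

Claude

*Autonomous unpublished manuscript*

## Abstract

FWLP is a first-order primal-dual algorithm for linear programming proposed by Hough, whose experiments suggest that its error is $\mathcal O(1/\sqrt k)$ after $k$ iterations. We show that this rate fails in the worst case, and that no tie-breaking rule restores it.

For every $m\ge4$ and every rational choice of the algorithm's two parameters, we construct a rational linear program with $m$ equality constraints and an open set of starting points. From these points FWLP never meets a tie, and both its primal-dual gap and its KKT error are $\Theta(k^{-1/(m-1)})$. The programs are degenerate and have $\mathcal O(4^m)$ variables. The dependence on $m$ is nearly optimal: on any fixed program with $m$ constraints, the gap is $\mathcal O(k^{-1/(m+1+\delta)})$ for every $\delta>0$.

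## 1 Introduction

First-order methods for linear programming trade cheap iterations against a large iteration count. The iterations of FWLP [7] are especially cheap, since each one finds a most violated dual constraint and the signs of the primal residual. The iteration count is less well understood. On the evidence of five random linear programs, [7, Section 6.6] suggests a worst-case rate of $\mathcal O(1/\sqrt k)$.

We show that FWLP can instead need order $\epsilon^{-(m-1)}$ iterations to reach error $\epsilon$ on a fixed program with $m\ge4$ constraints. The program and the starting point are specially constructed. However, every decision of the algorithm is strict, and the slow behavior survives small perturbations of the starting point.

The main obstacle is that, without ties, an FWLP step is invertible. We nest $m-2$ oscillations, and after an inner oscillation has grown it must be returned to its initial size without losing everything that was gained. We do this by growing it with one set of columns and shrinking it with a reflected copy of half the size.

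**Outline.** Sections 2–4 give notation, background and related work. Section 5 states and proves the lower bound. Section 6 shows that $m-1$ cannot be replaced by any number larger than $m+1$.

## 2 Notation

Vectors are bold, $\mathbf e_i$ is a unit vector, $\mathbf e$ is the all-ones vector, and $[\cdot]_+$ is the positive part. We write $\mathbb 1[\cdot]$ for an indicator. The letter $k$ counts iterations and $t$ denotes time in the construction. Implied constants may depend on the program and on objects already fixed, but never on $k$, $t$ or the current state.

## 3 Background

Consider the program $\min\{\mathbf c^\top\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}$ with $A\in\mathbb R^{m\times n}$. Given $\xi,\eta>0$, let
$$\mathcal X=\{\mathbf x\ge\mathbf 0:\mathbf e^\top\mathbf x\le\xi\},\qquad \mathcal Y=[-\eta,\eta]^m,\qquad \mathcal L(\mathbf x,\mathbf y)=\mathbf c^\top\mathbf x+\mathbf y^\top(\mathbf b-A\mathbf x).$$
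FWLP [7, Algorithm 6.1] picks a vertex $\hat{\mathbf x}_k$ of $\mathcal X$ minimizing $(\mathbf c-A^\top\mathbf y_k)^\top\mathbf x$ and sets
$$\mathbf x_{k+1}=\frac{k\mathbf x_k+\hat{\mathbf x}_k}{k+1},\qquad \mathbf y_{k+1}=\frac{k\mathbf y_k+\eta\operatorname{sgn}(\mathbf b-A\mathbf x_{k+1})}{k+1}.$$
A run is *tie-free* if $\hat{\mathbf x}_k$ is always unique and $\mathbf b-A\mathbf x_{k+1}$ never has a zero entry.

The primal-dual gap is $\rho(\mathbf x,\mathbf y)=\max_{\mathcal Y}\mathcal L(\mathbf x,\cdot)-\min_{\mathcal X}\mathcal L(\cdot,\mathbf y)$. For $\mathbf x\ge\mathbf 0$, the KKT error of [7, Section 6.4] is within constant factors of
$$\|\mathbf b-A\mathbf x\|+\|[A^\top\mathbf y-\mathbf c]_+\|+[\mathbf c^\top\mathbf x-\mathbf b^\top\mathbf y]_+ .$$

Multiplying the dual iterate and the primal residual by $k$ leads to the following system.

**Definition 3.0.1.** A **strict orbit** of a finite set $V\subset\mathbb Q^m$ is a pair of rational sequences $(\mathbf z_t)_{t\ge0}$, $(\mathbf p_t)_{t\ge-1}$ with the following property. For every $t\ge0$, the function $\mathbf v\mapsto\mathbf v^\top\mathbf z_t$ has a unique maximizer $\mathbf v_t$ on $V$, the vector $\mathbf p_t$ has no zero entry, and
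$$\mathbf p_t=\mathbf p_{t-1}-\mathbf v_t,\qquad \mathbf z_{t+1}=\mathbf z_t+\operatorname{sgn}\mathbf p_t .$$

## 4 Literature Review

Hough and Vavasis [9] prove the rate $\mathcal O(1/\sqrt k)$ for a regularized version of FWLP. Hough [8] proves convergence of the Frank-Wolfe method for monotone variational inequalities, which covers the version with simultaneous updates.

FWLP itself is Brown's alternating fictitious play [5] in the game between the vertices of $\mathcal X$ and those of $\mathcal Y$. The classical bound of Robinson and Shapiro [12, 13] has an exponent inversely proportional to the number of pure strategies, which here is about $n+2^m$. For alternating play, Abernethy, Lai and Wibisono [1] report an empirical rate of $1/\sqrt k$, and Lazarsfeld et al. [11] prove an $\Omega(\sqrt k)$ regret bound. We know of no earlier tie-free example in which FWLP or alternating play is slower than $1/\sqrt k$.

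More is known for simultaneous play. Daskalakis and Pan [6] obtain the rate $k^{-1/N}$ with $N$ strategies by breaking ties adversarially. Wang [14] obtains $k^{-1/3}$ with no ties after the first step. The closest work to ours is by Abernethy, Lazarsfeld and Wibisono [2], who extend this to $k^{-1/N}$ using about $N^2$ strategies. We obtain $k^{-1/N}$ for alternating play with $N+1$ constraints. Our games therefore have rank at most $N+2$, although they have exponentially many strategies.

The idea of nesting slow trajectories comes from [2, 6, 14]. The use of small score offsets and of an extra action to load the initial state comes from [2, 14]. Undoing a process so that a reversible system can repeat it is Bennett's idea [4]. Our two unequal copies resemble the deformed products behind the Klee–Minty cube [3, 10].

## 5 Slow Convergence Without Ties

**Theorem 5.0.1.** *Let $m\ge4$ and let $\xi,\eta>0$ be rational. There are a rational linear program with $m$ independent equality constraints and $\mathcal O(4^m)$ variables, and a nonempty open set $\mathcal U\subset\mathcal X\times\mathcal Y$, such that:*

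*(a) The program has optimal solutions with $\mathbf e^\top\mathbf x^*=\xi/3$ and $\mathbf y^*=\mathbf 0$, so the bounds $\xi$ and $\eta$ are redundant.*

*(b) From every starting point in $\mathcal U$, FWLP is tie-free, and both the gap and the KKT error of $(\mathbf x_k,\mathbf y_k)$ are $\Theta(k^{-1/(m-1)})$.*

*(c) On these runs, the average of the first $k$ iterates has KKT error $\Omega(k^{-2/(m-1)})$ for infinitely many $k$.*

Thus the rate $\mathcal O(1/\sqrt k)$ fails for the last and the best iterate when $m\ge4$, and for the averaged iterate when $m\ge6$.

Throughout this section, $d=m-2$, $\lambda_j=4^{-j}$ and $\mu=4^{-d}$. We first prescribe $d$ coordinates of $\mathbf z_t$. We then build affine functions whose gradients produce this motion. Two further coordinates supply the constant terms of these functions.

### 5.1 The trajectory

Let $1=r_0<r_1<\dots<r_d$ be integers with $r_1$ even. They will be chosen large, one after another. Put $a_1(r)=2r$, and for $j\ge2$ put
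$$\alpha_j=a_{j-1}(r_{j-1}),\qquad a_j(r)=\alpha_j+2\sum_{i=r_{j-1}+1}^{r}a_{j-1}(i). \tag{5.1}$$
Then $a_j$ is a polynomial of degree $j$ with positive leading coefficient.

A *$j$-cycle of index $r>r_{j-1}$* is a path of $(q_1,\dots,q_j)$ with $4a_j(r)$ steps. The coordinate $q_j$ moves by unit steps from $0$ to $-a_j(r)$, then to $a_j(r)$, then to $0$. If $j\ge2$, the other coordinates meanwhile run through the $(j-1)$-cycles of indices
$$r,\ r-1,\ \dots,\ r_{j-1},\ \dots,\ r-1,\ r .$$
The lengths agree by (5.1). Our trajectory consists of the $d$-cycles of indices $r_d,r_d+1,\dots$, with time $0$ at the end of the first one. We also set $q_0(t)=0,-1,0,1$ for $t\equiv0,1,2,3\pmod 4$. Every cycle, together with $q_0$, is an odd function of time about its midpoint.

A *zero* of level $j$ is a time with $q_j=0$. It is *up* or *down* according to the direction of $q_j$, and it is a multiple of $4$. A *turn* is a time at which $q_j$ reverses direction. A *stretch* is the closed interval between consecutive turns.

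For $j\ge2$, a zero of level $j$ is also a zero of level $j-1$, in the same direction. We call the stretch of level $j-1$ containing it a *slide* of level $j$. On slides $q_j=q_{j-1}$, and elsewhere $|q_{j-1}|\le|q_j|-2$. Slides of level $j$ stay at distance at least $2$ from the turns of level $j$.

Define signs by $\sigma_{d+1}=1$ and
$$\sigma_j=\begin{cases}\operatorname{sgn}(q_j-q_{j-1}),&q_j\ne q_{j-1},\\ \sigma_{j+1},&q_j=q_{j-1}.\end{cases}$$
Let $N_j$ be the number of sign changes in $\sigma_{j+1},\dots,\sigma_{d+1}$, and let $s_j=(-1/2)^{N_j}$. Note that $\operatorname{sgn}s_j=\sigma_{j+1}$.

**Lemma 5.1.1.**

*(a) For $j\ge2$, the sign $\sigma_j$ changes exactly once per zero of level $j$. This* flip *occurs between the endpoint of the slide at which $\operatorname{sgn}q_j=-\sigma_{j+1}$ and the adjacent time off the slide. During the flip, $\sigma_{j-1}$ and $\sigma_{j+1}$ are constant and opposite.*

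*(b) The number $s_j$ changes only at flips of $\sigma_{j+1}$. It equals $s_{j+1}$ on the slide and $-s_{j+1}/2$ on the other side of the flip.*

*(c) At a down zero of level $j$, the index of the $j$-cycle changes by $\sigma_{j+1}$.*

*(d) For each $j$ and $s$, the zeros of level $j$ at which $s_j=s$ are alternately up and down.*

*Proof.* (a) By downward induction, $\sigma_{j+1}$ is constant in the interior of each stretch of level $j$. We have $\sigma_j=\sigma_{j+1}$ on slides and $\sigma_j=\operatorname{sgn}q_j$ elsewhere, which locates the flip. The endpoint is a turn of level $j-1$. At that time and the adjacent ones, $\sigma_{j-1}=\operatorname{sgn}q_{j-1}=-\sigma_{j+1}$.

(b) Flipping a sign whose two neighbors are opposite preserves the number of sign changes. So only flips of $\sigma_{j+1}$ affect $N_j$. The stated values follow from the definition.

(c) This is clear for $j=d$. Inside a $(j+1)$-cycle, the index falls while $q_{j+1}<0$ and rises while $q_{j+1}>0$. Between two $(j+1)$-cycles it changes as the index of level $j+1$ does. By induction that change is $\sigma_{j+2}$, which equals $\sigma_{j+1}$ there.

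(d) By (a) and (b), $N_j$ moves by unit steps, and it moves between $N$ and $N+1$ only while $\operatorname{sgn}q_j=-(-1)^N$. Hence, when $N_j$ returns to a value, $q_j$ has the sign that it had when $N_j$ left that value. □

### 5.2 Affine scores

A *state* of level $j$ is a vector $\mathbf q=(q_0,\dots,q_j)$ occurring in some $j$-cycle. The set of states is closed under negation. A state is a *tick* if $q_0=0$ and $|q_1|\le2$. A tick is *central* if $|q_j|\le2$. There are three central states, with $q_1=\dots=q_j\in\{0,\pm2\}$, and each occurs once near every zero of level $j$.

A *piece* is a rational affine function of $(q_1,\dots,q_j)$ together with a *type* $\tau\in\{0,\pm1\}$. At a tick, only type $0$ is *admissible*. At any other state, the admissible type is $\operatorname{sgn}(q_1-q_0)$, except that both $\pm1$ are admissible if $q_1=q_0$.

We construct finite families $\mathcal F_j$ of pieces. Let $G_j(\mathbf q)$ be the largest value of an admissible piece of $\mathcal F_j$, and put
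$$\Gamma_j(\mathbf q)=G_j(\mathbf q)-\tfrac12G_j(-\mathbf q)+\tfrac12\lambda_jq_j .$$
We maintain three properties on the states of level $j$.

- **(P1)** Exactly one admissible piece, the *selected* one, attains $G_j$. We have $G_j\ge0$ and $G_j=\lambda_j|q_j|+\mathcal O(1+|q_{j-1}|)$. Every piece, admissible or not, is at most $G_j+\mathcal O(1+|q_1|)$.
- **(P2)** $\Gamma_j\ge-\mu/2$. Moreover, $\Gamma_j\le0$ if $q_j<q_{j-1}$ and $|q_j|$ is large enough.
- **(P3)** A single piece $o_j$ is selected at the central states. For some $\gamma_j>0$, we have $G_j-o_j\ge\gamma_j|q_j|$ at the other ticks, and $G_j-o_j\ge\gamma_j|q_j|-\mathcal O(1)$ at all states.

The family $\mathcal F_1$ consists of $q_1/4+2$ with type $1$, of $-q_1/4+1$ with type $-1$, and of $o_1=1$ with type $0$. Away from ticks, the first piece is selected exactly when $q_1\ge q_0$. There $\Gamma_1$ equals $0$, $q_1/2+1$ or $q_1/4+3/2$, according as $q_1<q_0$, $q_1=q_0$ or $q_1>q_0$. At ticks, $\Gamma_1=1/2+q_1/8$. So (P1)–(P3) hold.

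Now let $j\ge2$. Write $\lambda=\lambda_j$ and $\mathbf q=(\mathbf q',q_j)$. We build $\mathcal F_j$ in three steps.

**Step 1: two copies.** For each $\ell\in\mathcal F_{j-1}$, include the *strong* piece $\ell(\mathbf q')+\lambda q_j+\mu$, with the same type as $\ell$. Also include the *weak* piece $\frac12\ell(-\mathbf q')-\lambda q_j$, with the opposite type. The best admissible values in the two copies are
$$B^+=G_{j-1}(\mathbf q')+\lambda q_j+\mu,\qquad B^-=\tfrac12G_{j-1}(-\mathbf q')-\lambda q_j .$$
Let $B=\max(B^+,B^-)$, so that $B\ge\lambda|q_j|$.

**Lemma 5.2.1.** *Let $r_{j-1}$ be large enough. If $q_j\ge q_{j-1}$, then $B^+>B^-$. Otherwise $B^--B^+\ge\frac\lambda2(q_{j-1}-q_j)$.*

*Proof.* Put $D=q_{j-1}-q_j$. Since $\lambda_{j-1}=4\lambda$,
$$B^+-B^-=-2\lambda D+\Gamma_{j-1}(\mathbf q')+\mu .$$
The first claim follows from (P2).

Suppose $D>0$. Then $D\ge2$, $q_j<0$, and the state is off the slides. We must show $\Gamma_{j-1}+\mu\le\frac32\lambda D$. Let the current $(j-1)$-cycle have index $r\ge r_{j-1}$, and put $a=a_{j-1}(r)$. As $r\to\infty$ we have $|q_{j-2}|=o(a)$. If $q_{j-1}\le-a/2$, then $\Gamma_{j-1}\le0$ by (P2), and we are done because $\mu\le\lambda$.

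Otherwise, move in time toward the nearest zero of level $j$, which is $-q_j$ steps away. On the way, $q_{j-1}$ has a negative turn. The first such turn lies in the current cycle or an adjacent one, so its value $-a'$ satisfies $a'\ge3a/4$. Therefore $-q_j\ge(q_{j-1}+a')+a'$, and
$$D\ge2q_{j-1}+2a'\ge3[q_{j-1}]_++a/2 .$$
By (P1), $\Gamma_{j-1}=4\lambda[q_{j-1}]_++o(a)$, and the claim follows. □

**Step 2: a central piece.** Let
$$\tilde o=o_{j-1}(\mathbf q')+\lambda q_j+\mu-\tfrac\lambda3(q_j-q_{j-1}).$$
At central states $\tilde o=B$. At all states, Lemma 5.2.1 gives
$$B-\tilde o\ge G_{j-1}(\mathbf q')-o_{j-1}(\mathbf q')+\tfrac\lambda6|q_j-q_{j-1}| .$$
At a noncentral tick we have $|q_j|\ge4$, and either $\mathbf q'$ is noncentral or $|q_j-q_{j-1}|\ge|q_j|/2$. So by (P3) there is a rational $\gamma>0$ with $B-\tilde o\ge2\gamma|q_j|$ at noncentral ticks, and with the same bound up to $\mathcal O(1)$ at all states.

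Include the type $0$ piece $o=\tilde o+\gamma+\mathbf u^\top(q_1,\dots,q_j)$. The rational vector $\mathbf u$ will be chosen later, subject to $\|\mathbf u\|_1\le\gamma/8$. Then
$$\tfrac34\gamma\le o-B\le\tfrac54\gamma\ \text{ at central states},\qquad B-o\ge\gamma|q_j|\ \text{ at other ticks}, \tag{5.2}$$
and $B-o\ge\gamma|q_j|-\mathcal O(1)$ at all states. Let $G^\circ$ be the best admissible value so far. It equals $o$ at central states and $B$ elsewhere.

**Step 3: a bounded modification.** Let $L=R-\lambda q_j/2$ and $0<\varepsilon<1$. For each type $0$ piece $\ell$ obtained so far, also include $(1-\varepsilon)\ell+\varepsilon L$, with type $0$. This completes $\mathcal F_j$. Away from ticks $G_j=B$, and at ticks
$$G_j=(1-\varepsilon)G^\circ+\varepsilon\max(G^\circ,L).$$
Call a tick *active* if $G^\circ<L$. Active ticks have $|q_j|<2R/\lambda$.

Take $R$ rational and so large that the central states are active. The values of $B+\lambda q_j/2$ have a common denominator, so we may also arrange that $G^\circ\ne L$ at all ticks. Put $o_j=(1-\varepsilon)o+\varepsilon L$.

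**Lemma 5.2.2.** *The family $\mathcal F_j$ satisfies (P1)–(P3).*

*Proof.* The selected piece is unique by Lemma 5.2.1, (5.2) and the choice of $R$. The estimates for $G_j$ follow from $0\le G_j-B=\mathcal O(1)$. Strong and weak pieces inherit the last bound in (P1). It holds for $o$ by Step 2, and then for the pieces of Step 3 because $L\le G^\circ+R$.

At ticks, $G_j-o_j\ge(1-\varepsilon)(G^\circ-o)$. Elsewhere the same holds after subtracting $\varepsilon R$ on the right. This gives (P3).

For (P2), first compute $\Gamma_j$ with $B$ in place of $G_j$. If $B(-\mathbf q)=B^+(-\mathbf q)$, then $B(\mathbf q)\ge B^-(\mathbf q)$ gives a value of at least $-\mu/2$. Equality holds when $q_j<q_{j-1}$. This proves the second part of (P2), since $G_j=B$ for large $|q_j|$. If instead $B(-\mathbf q)=B^-(-\mathbf q)$, then
$$B(\mathbf q)\ge\tfrac12\big(B^+(\mathbf q)+B^-(\mathbf q)\big)\ge\tfrac12G_{j-1}(\mathbf q')$$
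gives a value of at least $G_{j-1}(\mathbf q')/4\ge0$.

The lower bound passes to $G^\circ$ by (5.2). It remains to check it at ticks for $\max(G^\circ,L)$. This is immediate if $G^\circ(-\mathbf q)\ge L(-\mathbf q)$. Otherwise, the bound $\max(G^\circ,L)(\mathbf q)\ge\frac12(\lambda|q_j|+L(\mathbf q))$ gives a value of at least $\lambda|q_j|/2$. □

### 5.3 Choosing $R$, $\varepsilon$ and $\mathbf u$

Subtract the piece attaining $B$ from the selected piece of $\mathcal F_j$. Let $\boldsymbol\kappa_j(\mathbf q)$ be the gradient of this difference and $\kappa_j'(\mathbf q)$ its constant term. Both vanish except at active ticks.

Now follow the selected piece of $\mathcal F_d$ down through the levels. By Lemma 5.2.1 and downward induction, level $i$ is evaluated at the state $\sigma_{i+1}(q_0,\dots,q_i)$ and scaled by $|s_i|$. For $i\ge2$ it uses the strong copy exactly when $\sigma_i=\sigma_{i+1}$.

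The selected type $\tau$ is therefore $0$ at ticks and $\sigma_1$ elsewhere. With $w_i=\lambda_i|s_i|$, the selected piece has gradient
$$w_1\tau\,\mathbf e_1+\sum_{i\ge2}\big(w_i\sigma_i\mathbf e_i+s_i\boldsymbol\kappa_i\big) \tag{5.3}$$
and constant term
$$|s_1|\big(1+\mathbb 1[\tau=\sigma_2]\big)+\sum_{i\ge2}|s_i|\big(\mu\,\mathbb 1[\sigma_i=\sigma_{i+1}]+\kappa_i'\big). \tag{5.4}$$
Here $\boldsymbol\kappa_i$ and $\kappa'_i$ are evaluated at $\sigma_{i+1}(q_0,\dots,q_i)$. These formulas and Lemma 5.1.1 also hold with any $j$ as the top level in place of $d$.

The *window* of a zero of level $j\ge2$ consists of the times within $2R/\lambda$ of it. Fix $\zeta=8^{-d}/(32d)$. The next lemma rests on an asymmetry: the window of an up zero contains many ticks, while that of a down zero contains only three.

**Lemma 5.3.1.** *One can choose rational $R,\varepsilon,\mathbf u$ and a vector $\boldsymbol\beta_j$ with $\|\boldsymbol\beta_j\|_\infty\le\zeta$ so that, for all large $r_j$,*
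$$\sum_{\text{window}}\boldsymbol\kappa_j=\begin{cases}\lambda(\mathbf e_{j-1}-\mathbf e_j)-\boldsymbol\beta_j&\text{at a down zero},\\ \lambda(\mathbf e_{j-1}-\mathbf e_j)-2\lambda\alpha_j\mathbf e_j+\boldsymbol\beta_j&\text{at an up zero}.\end{cases}$$
*Moreover, subtract $\frac\lambda3(\mathbf e_{j-1}-\mathbf e_j)$ from $\boldsymbol\kappa_j$ at each central state. Then the first $j-1$ entries of its sum over any subinterval of a window are at most $\zeta$ in absolute value.*

*Proof.* Let $\mathbf g$ be the gradient of $\tilde o$ at central states, and of the piece attaining $B$ elsewhere. Then
$$\boldsymbol\kappa_j=\mathbb 1[\text{central}]\Big(\tfrac\lambda3(\mathbf e_{j-1}-\mathbf e_j)+(1-\varepsilon)\mathbf u\Big)+\mathbb 1[\text{active}]\,\varepsilon(\nabla L-\mathbf g).$$
Neither $\mathbf g$ nor the set of active ticks depends on $\mathbf u$.

Consider an up zero, and measure time from it, so that $q_j=t$. For large $r_j$, its window is part of one fixed two-sided sequence of $(j-1)$-cycles. A $(j-1)$-cycle of index $r$ has a length that is polynomial in $r$ of degree $j-1$, and a number of ticks that is polynomial of degree $j-2$. Hence the number $N(x)$ of ticks in $[0,x]$ is asymptotic to a positive multiple of $x^{1-1/j}$. Also $G^\circ=(\lambda+o(1))|t|$ as $|t|\to\infty$.

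Let $R\to\infty$. With $o(R^{1-1/j})$ exceptions, the active ticks are those with $-2R/\lambda<t<2R/(3\lambda)$. The last entry of $\nabla L-\mathbf g$ is $\lambda/2$ for $t<-\alpha_j$ and $-3\lambda/2$ for $t>2$. Its sum over the active ticks is therefore
$$\tfrac\lambda2\big(3^{1-1/j}-3+o(1)\big)\,N\!\big(\tfrac{2R}{3\lambda}\big)=-\Theta(R^{1-1/j}).$$
Choose $\varepsilon$ so that $\varepsilon$ times this sum is exactly $-2\lambda\alpha_j$. With $r=R^{1/j}$, this gives $\varepsilon=\Theta(r^{1-j})$.

Next fix $i<j$. We claim that the sum of $g_i$ over the ticks of any subinterval of the window is $\mathcal O(r^{j-2})$. The window meets $\mathcal O(r^{j-i})$ $i$-cycles, each with $\mathcal O(r^{i-1})$ ticks. Only $\mathcal O(r^{j-2})$ ticks are central or lie in a window of one of the levels $2,\dots,j-1$. At all other ticks, (5.3) gives $g_1=0$, and $g_i=w_i\sigma_i$ for $i\ge2$. This settles $i=1$.

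For $i\ge2$, we have $\sigma_i=\operatorname{sgn}q_i$ except on slides of level $i$, which contain $\mathcal O(r^{i-2})$ ticks per $i$-cycle. By oddness, $w_i\operatorname{sgn}q_i$ sums to zero over the ticks of any $i$-cycle on which $s_i$ is constant. By Lemma 5.1.1(b), only $\mathcal O(r^{j-i-1})$ of the $i$-cycles have nonconstant $s_i$ or are cut by the subinterval. The claim follows.

Consequently, the first $j-1$ entries of every such sum of $\mathbb 1[\text{active}]\,\varepsilon(\nabla L-\mathbf g)$ tend to zero uniformly as $R\to\infty$.

At a down zero, the two adjacent $1$-cycles have index at least $r_j$. For large $r_j$, the only ticks in the window are therefore central, and the same term contributes $\mathcal O(\varepsilon)$.

With $\mathbf u=\mathbf 0$, the two window sums thus differ from their stated main terms by vectors $\boldsymbol\beta^{\rm up},\boldsymbol\beta^{\rm down}$ that tend to zero. Choose $\mathbf u$ by $6(1-\varepsilon)\mathbf u=-\boldsymbol\beta^{\rm up}-\boldsymbol\beta^{\rm down}$, put $\boldsymbol\beta_j=(\boldsymbol\beta^{\rm up}-\boldsymbol\beta^{\rm down})/2$, and take $R$ large. □

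Negating the ticks of a window only reverses their order. So the lemma applies in (5.3) for either value of $\sigma_{j+1}$.

We make our choices in the order $\mathcal F_1,r_1,\mathcal F_2,r_2,\dots,\mathcal F_d,r_d$. Every requirement that $r_j$ be large depends only on $d$ and on the choices up to $\mathcal F_j$. In particular, we require each window of level $j$ to lie in the interior of a stretch of level $j$.

### 5.4 The residuals

Let $M>0$ be rational, and let $\mathbf F(t)$ be the gradient (5.3) plus $M\tau\mathbf e_1$. Let $\Delta_j(t)$ be the distance from $t+\frac12$ to the nearest turn of level $j$.

**Lemma 5.4.1.** *If the $r_j$ are large enough, independently of $M$, then for each $j\le d$ there is a rational sequence with $p_j(t)=p_j(t-1)-F_j(t)$ for $t\ge0$ such that*
$$\operatorname{sgn}p_j(t)=q_j(t+1)-q_j(t),\qquad |p_j(t)|=\Theta(\Delta_j(t)).$$

*Proof.* Put $W_1=w_1+M$, and $W_j=w_j$ for $j\ge2$. Each $W_j$ is at least $8^{-d}$ and is constant in the interior of a stretch of level $j$. Using its value on the stretch containing $[t,t+1]$, define
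$$\bar p_j(t)=\big(q_j(t+1)-q_j(t)\big)\,W_j\,\Delta_j(t),\qquad \bar F_j(t)=\bar p_j(t-1)-\bar p_j(t).$$
Inside a stretch, $\bar F_j=W_j\operatorname{sgn}(q_j-q_j^{\rm mid})$, where $q_j^{\rm mid}$ is the value of $q_j$ at the midpoint. At a turn, $\bar F_j$ is $\operatorname{sgn}q_j$ times the average of $W_j$ on the two sides.

We split $F_j-\bar F_j$ into three kinds of terms, each attached to a zero of some level. We obtain $p_j$ from $\bar p_j$ by subtracting the running sum of the terms attached to zeros at times $\ge0$. Terms attached to earlier zeros occur before time $0$, so $p_j$ satisfies the recurrence.

*Zeros of level $j$.* Let $j\ge2$. On a downward stretch, (5.1) and Lemma 5.1.1(c) show that the midpoint is the endpoint of the slide at which $\sigma_j$ flips. So $w_j\sigma_j-\bar F_j$ sums to $s_j\lambda_j$ over the interior of the stretch. On an upward stretch, $q_j^{\rm mid}=0$ and that endpoint has $q_j=-\sigma_{j+1}\alpha_j$, so the sum is $s_j\lambda_j(1+2\alpha_j)$. By Lemma 5.3.1, the $j$th entry of $s_j\boldsymbol\kappa_j$ cancels these sums exactly, apart from the term $\pm s_j\boldsymbol\beta_j$ treated below.

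For $j=1$, the values $W_1\tau$ and $\bar F_1$ can differ inside a stretch only at the five times with $|q_1|\le2$. Over these times both sum to $0$ going up, and both sum to $2\sigma_2W_1$ going down.

In either case, the running sum is at most $W_j$ times a constant independent of $r_j$ and $M$. It vanishes except at times where $|q_j|$ is of lower order than the amplitude of the current $j$-cycle. For large $r_j$, it is therefore at most $|\bar p_j|/8$ in absolute value.

*Zeros of level $j+1$.* Apart from the $\boldsymbol\kappa$ terms, $F_j=\bar F_j$ at a turn unless $\sigma_{j+1}$ flips there. At such a turn, Lemma 5.1.1 gives $w_j=\lambda_j|s_{j+1}|$ at the turn and on the slide, half of this on the other side, and $\sigma_j=-\operatorname{sgn}s_{j+1}$. The difference is
$$\sigma_jw_j/4=-s_{j+1}\lambda_{j+1}.$$
The three central states of level $j+1$ on the same slide each contribute $s_{j+1}\lambda_{j+1}/3$. The running sum is thus confined to the slide, where its absolute value is at most $W_j/4$.

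*Small terms.* Assign the term $\pm s_l\boldsymbol\beta_l$ to the time of each zero of level $l\ge\max(j,2)$. By Lemma 5.1.1(d), the running sum of these terms is at most $\zeta(1+\frac12+\cdots)=2\zeta$ in each entry. For $l>j$, what remains of the $j$th entry of $s_l\boldsymbol\kappa_l$ sums to zero over each window and has running sums at most $2\zeta$. The total over all $l$ is at most $4d\zeta\le W_j/8$.

Since $|\bar p_j|\ge W_j/2$, we conclude that $|p_j-\bar p_j|\le\frac78|\bar p_j|$. □

### 5.5 Removing the types and constant terms

Define $\psi(\tau,\mathbf q)=\tau(q_1-q_0)$ for $\tau=\pm1$, and $\psi(0,\mathbf q)=3-4|q_0|$. Since $q_1\equiv q_0\pmod2$, the admissible types are exactly the maximizers of $\psi(\cdot,\mathbf q)$. Every other type falls short by at least $(1+|q_1|)/5$.

By (P1), we can fix $M$ so that the piece $\ell_t$ selected at time $t$ is the unique maximizer of $\ell+M\psi$ over all of $\mathcal F_d$. For a piece $\ell$ of type $\tau$, and $\phi=t\bmod4$, write
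$$\ell+M\psi=(\nabla\ell+M\tau\mathbf e_1)^\top(q_1,\dots,q_d)+\nu(\ell,\phi).$$

The last two coordinates will form a clock that supplies $\nu$. Let $\mathbf h_0,\dots,\mathbf h_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, and put $\hat{\mathbf h}_\phi=\mathbf h_\phi+(-\frac1{10},\frac1{10})$. Phases are read modulo $4$. Any two of the four vectors $\hat{\mathbf h}_\phi$ are linearly independent.

**Lemma 5.5.1.** *There are vectors $\mathbf f(\ell,\phi)\in\mathbb Q^2$ such that $\mathbf f(\ell,\phi)^\top\hat{\mathbf h}_\phi=\nu(\ell,\phi)$ and the sums $\sum_{t=0}^T\mathbf f(\ell_t,t)$ are bounded.*

*Proof.* Only pieces that are selected at some time matter. We regard each piece as carrying the record of its construction. Then $\ell_t$ determines the label $\theta=(\tau,\sigma_2,\dots,\sigma_d)$. It also determines, for each $j$, whether the state of level $j$ is central.

By (5.4), $\nu=\nu^0(\theta,\phi)+\nu^1$, where $\nu^1=\sum_j|s_j|\kappa'_j$. Set $\mathbf H_\theta(1)=\mathbf H_\theta(3)=\mathbf 0$, and determine $\mathbf H_\theta(0)$ and $\mathbf H_\theta(2)$ from the four equations
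$$\big(\mathbf H_\theta(\phi)-\mathbf H_\theta(\phi-1)\big)^\top\hat{\mathbf h}_\phi=\nu^0(\theta,\phi).$$
As a first choice, take
$$\mathbf f=\mathbf H_\theta(\phi)-\mathbf H_\theta(\phi-1)+\nu^1\hat{\mathbf h}_\phi/\|\hat{\mathbf h}_\phi\|_2^2 .$$

The $\mathbf H$ terms telescope except where $\theta$ changes. Each change leaves a vector that, for a given phase, is linear in the jump of $\nu^0(\theta,\cdot)$. Changes of $\tau$ belong to zeros of level $1$. A flip of $\sigma_j$ belongs to a zero of level $j$, and by Lemma 5.1.1 it alters only the terms of levels $j-1$ and $j$ in (5.4). Simultaneous changes alter different terms, so their effects add.

For a zero of level $j$, these jumps are determined by its direction and by $s_j$. So is the contribution of $|s_j|\kappa_j'$ over its window.

The phases of the jumps are determined in the same way, with one exception. Indeed, $a_1(r_1)$ and all $a_j(r)$ with $j\ge2$ are multiples of $4$. At a down zero of level $2$, however, the phase also depends on the parity of $r$, where $r$ denotes the larger of the two indices meeting at a down zero. Hence
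$$\sum_{t\le T}\mathbf f(\ell_t,t)=\mathcal O(1)+\sum_j\ \sum_{\text{zeros of level }j}\boldsymbol\chi_j^{\pm}(s_j)+\sum_{\text{down zeros of level }2}(-1)^r\boldsymbol\chi(s_2) \tag{5.5}$$
for some functions $\boldsymbol\chi_j^\pm$ and $\boldsymbol\chi$. Here $\pm$ is the direction, and the zeros range over $[0,T]$.

Consider a sum of the last kind at any level $j<d$. Between consecutive flips of $\sigma_{j+1}$, the value $s_j$ is constant. One of these two flips belongs to a down zero of level $j+1$, with larger index $r'$, say. Between the flips, $r$ takes each of the values $r_j+1,\dots,r'$ once, so
$$\sum(-1)^r=\tfrac12\big((-1)^{r'}-(-1)^{r_j}\big).$$
On the two sides of that flip, $s_j$ equals $s_{j+1}$ and $-s_{j+1}/2$. Up to $\mathcal O(1)$, our sum is therefore a sum of the same kind at level $j+1$, plus terms that can be absorbed into $\boldsymbol\chi^-_{j+1}$. At level $d$ such a sum alternates and is bounded. We may thus drop the last sum in (5.5).

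Finally, we are free to add to $\mathbf f(\ell,\phi)$ any vector orthogonal to $\hat{\mathbf h}_\phi$. For each $j$, $s$ and $\phi\in\{0,2\}$, add one such vector for all pieces that are central at level $j$ with $s_j=s$. Each zero of level $j$ has one central state of phase $0$ and two of phase $2$. Since $\hat{\mathbf h}_0$ and $\hat{\mathbf h}_2$ are independent, we can make the total added per zero equal to $-\frac12(\boldsymbol\chi_j^+(s)+\boldsymbol\chi_j^-(s))$. Up and down zeros then contribute opposite vectors, and Lemma 5.1.1(d) bounds the sum. □

### 5.6 The linear program

*Proof of Theorem 5.0.1.* For a large rational $M'$, let
$$V=\big\{\big(\nabla\ell+M\tau\mathbf e_1,\ \mathbf f(\ell,\phi)+2M'\mathbf h_\phi\big):\ \ell\in\mathcal F_d\text{ of type }\tau,\ 0\le\phi\le3\big\}.$$
Since $|\mathcal F_j|\le4|\mathcal F_{j-1}|+2$, we have $|V|=\mathcal O(4^m)$. Define
$$\mathbf z_t=\big(q_1(t),\dots,q_d(t),\hat{\mathbf h}_t\big),\qquad \mathbf p_t=\Big(p_1(t),\dots,p_d(t),\ M'(\mathbf h_{t+1}-\mathbf h_t)-\sum_{i=0}^t\mathbf f(\ell_i,i)\Big).$$

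*This is a strict orbit.* We have $\mathbf h_t^\top\hat{\mathbf h}_t\ge0.9$, and $\mathbf h_\phi^\top\hat{\mathbf h}_t\le0.1$ for $\phi\not\equiv t$. So for large $M'$, the best phase for each $\ell$ is $\phi\equiv t$. Its score is $\ell+M\psi+2M'\mathbf h_t^\top\hat{\mathbf h}_t$, which is uniquely maximized by $\ell_t$.

The recurrences and signs hold in the first $d$ coordinates by Lemma 5.4.1. They hold in the last two for large $M'$ by Lemma 5.5.1, because $\mathbf h_{t-1}+\mathbf h_{t+1}=\mathbf 0$ and $\mathbf h_{t+1}-\mathbf h_t\in\{\pm1\}^2$.

The best score is at least $\lambda_d|q_d|+M'$. Hence $\mathbf v_t^\top\mathbf z_t\ge3\gamma_0\|\mathbf z_t\|_\infty>0$ for some rational $\gamma_0>0$.

In the $d$-cycle of index $r$, we have $t=\Theta(r^{d+1})$ and $|q_d(t)|+\Delta_d(t-1)=\Theta(r^d)$. All other coordinates are $\mathcal O(r^d)$. Thus
$$\|\mathbf z_t\|+\|\mathbf p_{t-1}\|=\Theta\big(t^{d/(d+1)}\big). \tag{5.6}$$

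*The program.* Put $\mathbf b=\gamma_0\mathbf e_1$. For each $\mathbf v\in V\cup\{\pm2\gamma_0\mathbf e_i:i\le m\}$, include the column $(\mathbf v+\mathbf b)/\xi$ with cost $0$. These columns span $\mathbb R^m$. Include one more column $\mathbf a$, with cost $1+\eta\|\mathbf a\|_1$.

Take $\mathbf x_1=\xi\mathbf e/(2n)$ and $\mathbf y_1=\eta\mathbf z_0$, which are interior to $\mathcal X$ and $\mathcal Y$. Determine $\mathbf a$ from the equation $\mathbf b-A\mathbf x_1=\mathbf p_{-1}$.

Weight $\xi/3$ on the column $3\gamma_0\mathbf e_1/\xi$ is feasible and has cost $0$. Since $\mathbf c\ge\mathbf 0$, this proves (a).

*The run.* We show by induction that
$$k(\mathbf b-A\mathbf x_k)=\mathbf p_{k-2},\qquad k\mathbf y_k=\eta\mathbf z_{k-1}.$$
The column $\mathbf a$ has positive reduced cost throughout $\mathcal Y$. The column of $\mathbf v$ has reduced cost $-(\mathbf v+\mathbf b)^\top\mathbf y_k/\xi$. By the choice of $\gamma_0$, this is uniquely minimized by $\mathbf v_{k-1}$, and the minimum is negative. Therefore
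$$(k+1)(\mathbf b-A\mathbf x_{k+1})=\mathbf p_{k-2}-\mathbf v_{k-1}=\mathbf p_{k-1},\qquad (k+1)\mathbf y_{k+1}=\eta(\mathbf z_{k-1}+\operatorname{sgn}\mathbf p_{k-1})=\eta\mathbf z_k .$$
In particular, the run is tie-free.

All scores $\mathbf v^\top\mathbf z_t$ and all entries of $\mathbf p_t$ have a common denominator. So the strict inequalities above hold with a uniform margin. A small change of $(\mathbf x_1,\mathbf y_1)$ thus changes no decision, and merely shifts every $\mathbf z_t$ and $\mathbf p_t$ by fixed small vectors. This gives the open set $\mathcal U$.

*The error.* On these runs,
$$k\,\rho(\mathbf x_k,\mathbf y_k)=\eta\|\mathbf p_{k-2}\|_1+\eta\,\mathbf v_{k-1}^\top\mathbf z_{k-1}+\mathbf c^\top\mathbf x_1 .$$
The columns coming from $\pm2\gamma_0\mathbf e_i$ show that any $\mathbf y$ has dual infeasibility at least $\gamma_0\|\mathbf y\|_\infty/\xi$. Hence both the gap and the KKT error are of order $(\|\mathbf z_{k-1}\|+\|\mathbf p_{k-2}\|)/k$. Since $d+1=m-1$, (5.6) proves (b).

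For (c), consider the positive half of the $d$-cycle of index $r$. Over this interval, the $d$th entry of $\sum_{i\le k}\mathbf y_i$ increases by $\Theta(r^{2d}/r^{d+1})$. At one of its two ends, the average dual iterate therefore has norm $\Omega(r^{-2})=\Omega(k^{-2/(m-1)})$. Its dual infeasibility is at least of this order. □

## 6 Limits on the Exponent

To calibrate Theorem 5.0.1, we adapt Robinson's induction [12] so that it counts rank instead of strategies.

**Proposition 6.0.1.** *Fix a program with $m$ equality constraints and numbers $\xi,\eta,\delta>0$. From any starting point in $\mathcal X\times\mathcal Y$, and with any choice among tied vertices, FWLP satisfies $\rho(\mathbf x_k,\mathbf y_k)=\mathcal O(k^{-1/(m+1+\delta)})$.*

*Proof.* Consider the finitely many pairs $w=(\mathbf x,\mathbf y)$ with $\mathbf x$ a vertex of $\mathcal X$ and $\mathbf y\in\{0,\pm\eta\}^m$. Define the skew form $\omega(w,w')=\mathcal L(\mathbf x',\mathbf y)-\mathcal L(\mathbf x,\mathbf y')$, and extend it bilinearly to formal combinations of pairs. Put
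$$w_k=\big(\hat{\mathbf x}_k,\eta\operatorname{sgn}(\mathbf b-A\mathbf x_k)\big),\qquad U_k(w)=\sum_{i<k}\omega(w,w_i),\qquad E_k=\max_wU_k(w).$$
Then $U_k(w)=k(\mathcal L(\mathbf x_k,\mathbf y)-\mathcal L(\mathbf x,\mathbf y_k))+\mathcal O(1)$. So $E_k=k\rho(\mathbf x_k,\mathbf y_k)+\mathcal O(1)$ and $U_k(w_k)=E_k-\mathcal O(1)$. Since $U$ has bounded increments, there is a constant $K$ such that, for every $\Lambda\ge1$, the pairs $w_k,\dots,w_{k+\Lambda-1}$ lie in
$$\mathcal N_k(\Lambda)=\{w:U_k(w)\ge E_k-K\Lambda\}.$$

Call a set $S$ of pairs *balanced* if some real combination $\pi$ of its members has coefficient sum $1$ and satisfies $\omega(\pi,w)=0$ for all $w\in S$. Singletons are balanced. The *rank* of $S$ is the rank of the matrix of $\omega$ on $S$, which is even.

The form depends on $w$ only through $(\mathbf b-A\mathbf x,\mathbf y,\mathbf c^\top\mathbf x,1)\in\mathbb R^{2m+2}$. For balanced $S$, the combination $\pi$ gives a nonzero null vector in the span of these vectors. So $S$ has rank at most $2m$.

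Let $2r(S)$ be the largest rank of a balanced subset of $S$, and put $\vartheta_r=1-1/(r+1+\delta)$. We claim that if $w_i\in S$ for $T$ consecutive iterations, then $E$ increases by $\mathcal O(T^{\vartheta_{r(S)}})$ over them. The proposition follows because $r(S)\le m$. We use induction on $|S|$.

Suppose $S$ is not balanced. Then the all-ones vector is orthogonal to the kernel of the skew matrix, and so lies in its range. Hence some combination $\pi$ satisfies $\omega(\pi,w)=1$ for all $w\in S$. Its coefficient sum is $\omega(\pi,\pi)=0$.

On our interval, $U_i(\pi)=i-i_*$ for some real $i_*$. Thus $S\not\subset\mathcal N_i(\Lambda)$ whenever $\Lambda$ is at most a small multiple of $|i-i_*|$. Cut the interval greedily into blocks of such lengths, leaving $\mathcal O(1)$ single steps near $i_*$. There are $\mathcal O(1)$ blocks in each dyadic range of lengths, and the induction hypothesis applies to each block. Summing a geometric series gives the claim.

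Suppose $S$ is balanced, of rank $2r$, and put $\Lambda=\lceil T^{\vartheta_r}\rceil$. From the current time $i$, proceed in one of two ways.

- If $S\cap\mathcal N_i(\Lambda)$ contains a balanced set $S'$ of rank $2r$, jump to the last time $i'$ in the interval with $S'\subset\mathcal N_{i'}(\Lambda)$, and take one more step. The rows indexed by $S'$ span the row space of the matrix on $S$. So the combination $\pi$ that balances $S'$ has $\omega(\pi,w)=0$ on all of $S$. Hence $U(\pi)$ is constant, and it equals $E+\mathcal O(\Lambda)$ at both $i$ and $i'$. The jump costs $\mathcal O(\Lambda)$, and each $S'$ is used at most once.
- Otherwise, advance $\Lambda$ steps, or to the end of the interval. By induction, this costs $\mathcal O(\Lambda^{\vartheta_{r-1}})$. This case does not arise when $r=0$.

The total is $\mathcal O(\Lambda)$ if $r=0$. For $r\ge1$ it is $\mathcal O(\Lambda+T\Lambda^{\vartheta_{r-1}-1})=\mathcal O(\Lambda)$, because $\vartheta_r(2-\vartheta_{r-1})=1$. □

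## 7 Conclusions and Future Work

For each $m\ge4$, tie-free runs of FWLP can need order $\epsilon^{-(m-1)}$ iterations to reach gap $\epsilon$, and order $\epsilon^{-(m+1+\delta)}$ iterations always suffice. No polynomial rate holds for all $m$, whatever rule is used to break ties. In particular, the $\mathcal O(1/\sqrt k)$ guarantee of [9] does not survive the removal of its regularization.

The exact exponent for tie-free runs remains open within this range. Our programs are degenerate, their data depend on $\xi$ and $\eta$, and the set $\mathcal U$ may be very small. The results therefore do not conflict with the experiments of [7] on random programs. It would be interesting to know whether the same slowdown occurs on nondegenerate programs, with polynomially many variables, or from the starting point $(\mathbf 0,\mathbf 0)$.
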